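# A SHORT PROOF OF THE NEURAL APPROXIMATION THEOREM FOR UNBALANCED OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phung and Tran [15, Theorem 11] approximate a transport equation, built from a regularized unbalanced optimal transport problem, by neural transport equations with Gaussian activation. We give a short, self-contained proof of their theorem under weaker hypotheses, including the convergence of the underlying algorithm. The network is given by one formula. Its flow converges because the gradient of a convex function is monotone, so no regularity theory for the Monge–Ampère equation is needed. The reaction term printed in [15] has to be corrected: we show by an example that the statement is false otherwise.

**Contents.** 1. Introduction. 2. Settings and main results. 3. Proofs of the main results. Appendix A. Proofs of the lemmas. Appendix B. Two counterexamples.

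## 1. Introduction

In supervised learning one looks for a map that sends given inputs to given outputs. A neural differential equation produces such a map as the flow of

$$\dot x(t)=\sum_{m}W_m(t)\,\sigma(A_mx(t)+b_m),\tag{1}$$

where $\sigma$ is the activation function and $W_m,A_m,b_m$ are the controls. If the particles also gain or lose mass at a rate $\zeta$, their distribution satisfies

$$\partial_t\mu_t+\nabla\cdot\Big(\sum_mW_m(t)\sigma(A_mx+b_m)\,\mu_t\Big)=\zeta_t\mu_t.\tag{2}$$

Ruiz-Balet and Zuazua [17] asked how neural flows compare with dynamic optimal transport. Motivated by this question, Phung and Tran [15] studied the following problem.

**Approximation Problem (A):** *Given densities $f$ and $g$, form a velocity $\xi$ and a reaction term $\zeta$ from an approximate solution of the regularized unbalanced transport problem between them. Can one choose the controls so that the velocity in* (2) *is close to $\xi$ in $L^2$, and* (2) *carries an approximation of $f$ to an approximation of $g$?*

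Their main theorem gives a positive answer for the Gaussian activation. Its proof uses minimax duality, an Egorov argument for dual attainment, and an analysis of the algorithm through convex conjugates. It continues with Caffarelli's boundary regularity theorem [2], Hermite expansions, and finite differences of Gaussians [3]. We know of no other proof. A later revision [16] of the preprint is devoted to the static problem and its solution by Newton's method.

For mass-preserving equations, the closest results are those of Elamvazhuthi, Gharesifard, Bertozzi and Osher [5], for bounded Lipschitz velocities, and of Scagliotti and Farinelli [18], for regular optimal maps. The field $\xi$ of Problem (A) is in general discontinuous on $\mathbb R^d$.

Our proof uses no result of [15] and none of the tools listed above. It has three steps.

- First, the dual functional is strongly convex, so its gradient has a zero. This is all the duality we need; the same equation is the starting point of [16]. The algorithm is the gradient extrapolation method of Lan and Zhou [7], applied to discrete unbalanced transport in [13]. We combine their basic inequalities into a one-step contraction, in the usual Lyapunov style [4] (Subsections 2.2 and 2.3).
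- Second, the errors in the initial and final densities are the two components of that gradient, up to bounded factors (Subsection 2.4).
- Third, the network is a Riemann sum for a Gaussian mollification of $\xi$, as in Park and Sandberg [14]. Any limit of its trajectories follows $\xi$. By monotonicity, the distance from such a limit to the optimal straight line, divided by $t$, cannot increase, and so it vanishes (Subsection 2.5). This quotient comes from Nagumo's uniqueness criterion [11]. The underlying geometry goes back to Minty [10] and McCann [9]; see [6] for a related proximal viewpoint.

The theorem cannot be proved exactly as printed. The formula [15, (24)] for $\zeta$ does not satisfy the identity for which it is used there, and with that formula the conclusion is false (Appendix B.1). We prove two corrected versions. Version (a) keeps the intended identity and the densities of [15], and enlarges one constant in the algorithm, which may otherwise fail to converge (Appendix B.2). Version (b) changes only the formula for $\zeta$. Remark 6 gives the details.

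## 2. Settings and main results

### 2.1. The minimization problem

We write $\mathcal L$ for Lebesgue measure, and $|\cdot|$ for both the Euclidean norm and the volume of a set. Let $f,g\ge0$ have supports $\Omega_f,\Omega_g\subset\mathbb R^d$ that are compact, convex and of positive volume. We assume that $f$ and $g$ are continuous on their supports, and that the cost $C\ge 0$ is continuous on $\Omega=\Omega_f\times\Omega_g$.

Fix $T,\tau,\eta,\varepsilon,\delta>0$. Put $f_\varepsilon=\max\{f,\varepsilon\}$ on $\Omega_f$, $g_\varepsilon=\max\{g,\varepsilon\}$ on $\Omega_g$, and $E=\max\{\|f_\varepsilon\|_\infty,\|g_\varepsilon\|_\infty\}$. Densities are extended by zero. Constants implicit in $\lesssim$ depend only on these data and on the parameter $\alpha$ below.

For $k\in L^2(\Omega)$, let $k_x=\int k\,dy$ and $k_y=\int k\,dx$. The transport problem of [15] is to minimize

$$P(k)=\int_\Omega (Ck+\eta k^2)+\tau\int_{\Omega_f}\frac{(k_x-f_\varepsilon)^2}{f_\varepsilon}+\tau\int_{\Omega_g}\frac{(k_y-g_\varepsilon)^2}{g_\varepsilon}\quad\text{over }k\ge\delta.\tag{3}$$

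### 2.2. Dual problem

Let $H=L^2(\Omega_f)\times L^2(\Omega_g)$, with norm $\|\cdot\|$. Let $\Theta$ be a primitive of $z\mapsto\max\{\delta,z/(2\eta)\}$. For $w=(u,v)\in H$, set

$$k[w](x,y)=\max\Big\{\delta,\frac{u(x)+v(y)-C(x,y)}{2\eta}\Big\},$$

$$G(w)=\int_\Omega\Theta(u+v-C)+\tau\int_{\Omega_f}\Big(1-\frac u{2\tau}\Big)^2f_\varepsilon+\tau\int_{\Omega_g}\Big(1-\frac v{2\tau}\Big)^2g_\varepsilon .$$

We also use

$$\lambda=\frac{\varepsilon}{4\tau},\qquad \Lambda=\frac{|\Omega_f|+|\Omega_g|}{2\eta}+\frac E{2\tau}-\lambda,\qquad J=G-\frac\lambda2\|\cdot\|^2,$$

and the closed convex set

$$S=\Big\{(u,v)\in H:\ u\le2\tau\Big(1-\frac{\delta|\Omega_g|}{f_\varepsilon}\Big),\ \ v\le2\tau\Big(1-\frac{\delta|\Omega_f|}{g_\varepsilon}\Big)\Big\}.$$

**Lemma 1.** *The functional $G$ has the Lipschitz continuous gradient*

$$\nabla G(w)=\Big(k[w]_x-\big(1-\tfrac u{2\tau}\big)f_\varepsilon,\ \ k[w]_y-\big(1-\tfrac v{2\tau}\big)g_\varepsilon\Big),\tag{4}$$

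*and for all $w,w'\in H$,*

$$\frac\lambda2\|w'-w\|^2\le J(w')-J(w)-\langle\nabla J(w),w'-w\rangle\le\frac\Lambda2\|w'-w\|^2.\tag{5}$$

*The gradient $\nabla G$ has a unique zero $k^*=(k_1^*,k_2^*)$. It lies in $S$, and $k[k^*]$ solves* (3).

The proof is in Section A.1.

### 2.3. Optimization algorithm

Fix $\alpha\ge\Lambda$, and put $q=\sqrt{\alpha/\lambda}$, $s=\sqrt{\alpha\lambda}$ and $r=q/(1+q)$. Let $\Pi$ be the projection of $H$ onto $S$, which takes the pointwise minimum with the two upper bounds. Starting from $p_0=a_0=c_0=0$, define

$$p_{n+1}=\nabla J(c_n),\quad a_{n+1}=\Pi\Big(\frac{sa_n-(1+r)p_{n+1}+rp_n}{s+\lambda}\Big),\quad c_{n+1}=\frac{qc_n+a_{n+1}}{1+q}.\tag{6}$$

In the notation of [15], $p_n=(X^n,Y^n)$, $a_n=(X_0^n,Y_0^n)$ and $c_n=(X_*^n,Y_*^n)$. By induction, all iterates are pairs of continuous functions.

**Proposition 2.** *The iterates satisfy $\|a_n-k^*\|\lesssim r^{n/2}$.*

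The proof is in Section 3.2.

### 2.4. Transport equation

Let $L\in\mathbb N$ and $0\le\mathrm{err}_0\le\tau\delta\min\{|\Omega_f|,|\Omega_g|\}/E$. Let $\tilde k=(\tilde k_1,\tilde k_2)$ be any pair of continuous functions within uniform distance $\mathrm{err}_0$ of $a_{L+1}$, and put $\bar k=k[\tilde k]$. The marginals of $\bar k$ are continuous, positive and of equal mass. Let $\phi$ be a convex function with

$$(\nabla\phi)_\#(\bar k_x\mathcal L)=\bar k_y\mathcal L.\tag{7}$$

This is the weak form of $\bar k_y(\nabla\phi)\det D^2\phi=\bar k_x$. As in [15], $\phi$ is part of the data of the theorem. It exists by Brenier's theorem [1]: given two compactly supported densities of equal mass, the gradient of some convex function pushes the first onto the second.

Since $\nabla\phi\in\Omega_g$ almost everywhere, $\phi$ is Lipschitz in the interior of $\Omega_f$, and we extend it continuously to the boundary. The set $D$ of interior points where $\phi$ is differentiable has full measure in $\Omega_f$. Let $\Gamma$ be the closure of $\{(x,y):x\in\operatorname{int}\Omega_f,\ y\in\partial\phi(x)\}$. For $0\le t\le T$, define

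$$\pi_t(x,y)=x+\tfrac tT(y-x),\qquad \mathbb T_t(x)=\pi_t(x,\nabla\phi(x))\quad(x\in D),$$

$$K_t=\pi_t(\Gamma),\qquad K=\{(t,z):0\le t\le T,\ z\in K_t\}.$$

The sets $\Gamma$ and $K$ are compact. The velocity is the bounded field

$$\xi_t(\pi_t(x,y))=\frac{y-x}T\quad\text{for }(x,y)\in\Gamma,\qquad \xi_t=0\ \text{ outside }K_t.\tag{8}$$

If a point has several preimages, we choose any one of them. When $\phi\in C^1(\Omega_f)$, as in [15], $\Gamma$ is the graph of $\nabla\phi$. Then (8) is the field $T^{-1}(\nabla\phi-\mathrm{id})\circ\mathbb T_t^{-1}$ of [15, (23)], extended by zero as it is there.

**Lemma 3.** *Call $(t,z)\in K$ simple if $z$ has exactly one preimage in $\Gamma$ under $\pi_t$.*

(i) *Every point of $K$ with $0<t<T$ is simple. So are $(0,x)$ for $x\in D$, and $(T,z)$ for almost every $z\in K_T$.*

(ii) *The restriction of $\xi$ to $K$ is continuous at every simple point.*

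(iii) *For $x\in D$ and $0\le t<T$, the point $(t,\mathbb T_t(x))$ is interior to $K$ in $[0,T]\times\mathbb R^d$.*

(iv) *The map $t\mapsto\xi_t$ is continuous from $[0,T]$ to $L^2(\mathbb R^d)$.*

The proof is in Section A.2.

The change of mass is described by positive continuous weights $\rho_1$ on $\Omega_f$ and $\rho_2$ on $\Omega_g$. We allow two choices:

$$\textbf{(a)}\quad\rho_i=1-\frac{\tilde k_i}{2\tau};\qquad\qquad\textbf{(b)}\quad\rho_1=\frac{\bar k_x}{f_\varepsilon},\quad\rho_2=\frac{\bar k_y}{g_\varepsilon}.$$

Choice (a) is that of [15], and choice (b) uses the marginal ratios familiar from [8]. By (4), they agree when $\tilde k=k^*$. In case (a), the inclusion $a_{L+1}\in S$ and the bound on $\mathrm{err}_0$ give $\rho_i\ge\delta\min\{|\Omega_f|,|\Omega_g|\}/(2E)$. In both cases we set $\bar f=\bar k_x/\rho_1$ and $\bar g=\bar k_y/\rho_2$.

A *reaction term* is a bounded Borel function $\zeta$ on $(0,T)\times\mathbb R^d$ with the following two properties for almost every $x\in D$. The function $\zeta_t$ is continuous at $\mathbb T_t(x)$ for almost every $t$, and

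$$\exp\int_0^T\zeta_t(\mathbb T_t(x))\,dt=\frac{\rho_1(x)}{\rho_2(\nabla\phi(x))}.\tag{9}$$

For an explicit example, extend $\rho_2$ to $\mathbb R^d$ through the nearest-point projection onto $\Omega_g$, and put

$$\zeta_t(\pi_t(x,y))=\frac1T\log\frac{\rho_1(x)}{\rho_2(y)}\quad\text{for }(x,y)\in\Gamma,\qquad\zeta_t=0\ \text{ outside }K_t.\tag{10}$$

Then (9) is immediate. The continuity follows from Lemma 3(i)–(iii), because $z=\pi_t(x,y)$ gives $x=z-t\xi_t(z)$ and $y=z+(T-t)\xi_t(z)$.

**Proposition 4.** *For any reaction term $\zeta$, the measures*

$$\mu_t=(\mathbb T_t)_\#\Big(\bar f\,e^{\int_0^t\zeta_{t'}(\mathbb T_{t'})\,dt'}\mathcal L\Big)\tag{11}$$

*solve $\partial_t\mu_t+\nabla\cdot(\xi_t\mu_t)=\zeta_t\mu_t$ in the sense of distributions, with $\mu_0=\bar f\mathcal L$ and $\mu_T=\bar g\mathcal L$. In case* (a),

$$\|\bar f-f_\varepsilon\|_{L^2}+\|\bar g-g_\varepsilon\|_{L^2}\lesssim r^{L/2}+\mathrm{err}_0.$$

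*In case* (b), *$\bar f=f_\varepsilon$ and $\bar g=g_\varepsilon$.*

The proof is in Section 3.3.

### 2.5. Solution of the Approximation Problem (A)

Let $\sigma(x)=e^{-|x|^2}(1,\dots,1)^\top$. For a finite signed measure $\nu$, let $\|\nu\|_{BL}$ be the supremum of $\int\varphi\,d\nu$ over $1$-Lipschitz functions with $|\varphi|\le1$. For finite positive measures, convergence in this norm implies weak convergence, by the portmanteau theorem.

**Theorem 5.** *Let $\zeta$ be any reaction term for the weights* (a) *or* (b), *for instance* (10). *For every $\mathrm{err}_1>0$ one can construct $\tilde f,\tilde g\in L^2(\mathbb R^d)$, a finite set $M\subset\mathbb N^d$, and triples*

$$(W_m,A_m,b_m)\in\mathrm{Lip}([0,T],\mathbb R^{d\times d})\times\mathbb R^{d\times d}\times\mathbb R^d,\qquad m\in M,$$

*such that the problem*

$$\partial_t\tilde\mu_t+\nabla\cdot\Big(\sum_{m\in M}W_m(t)\sigma(A_mx+b_m)\,\tilde\mu_t\Big)=\zeta_t\tilde\mu_t,\qquad\tilde\mu_0=\tilde f\mathcal L,\quad\tilde\mu_T=\tilde g\mathcal L\tag{12}$$

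*has a solution, and for all $t\in[0,T]$,*

$$\Big\|\sum_{m\in M}W_m(t)\sigma(A_m\cdot+\,b_m)-\xi_t\Big\|_{L^2(\mathbb R^d)}\le\mathrm{err}_1,\qquad\|\tilde\mu_t-\mu_t\|_{BL}\le\mathrm{err}_1.\tag{13}$$

*Moreover $\tilde f=\bar f$, and $\tilde f\mathcal L,\tilde g\mathcal L$ converge weakly to $f_\varepsilon\mathcal L,g_\varepsilon\mathcal L$ as $\mathrm{err}_0,\mathrm{err}_1\to0$ and $L\to\infty$, at arbitrary relative rates. In case* (b), *$\tilde k$ may be any pair of continuous functions, and $\mathrm{err}_1\to0$ suffices.*

The proof is in Section 3.4.

**Remark 6.** Theorem 5 contains every conclusion of [15, Theorem 11]. It does not require smooth boundaries or a Lipschitz cost. The two cases relate to the printed text as follows.

Case (b) applies to the algorithm exactly as printed in [15, Section 2.3], with its printed constants, because that algorithm has continuous output. The only change is that (10) replaces [15, (24)].

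In case (a), $\bar f$ and $\bar g$ are the densities of [15], and (9) is the identity used in [15, Sections 3.4 and 3.5]. This case relies on convergence of the algorithm, which calls for two comments.

- The iteration (6) is the one analyzed in [15, (33)–(34)]. The list in [15, Section 2.3] omits the term $-\lambda c_n$ from $\nabla J(c_n)$, and the factor $\delta$ from the bounds defining $S$.
- The constant in [15, (19)] is
$$\alpha_0=\Big[\tfrac12\big(\max\{|\Omega_f|,|\Omega_g|\}/\eta\big)^2+\tfrac12\big((E-\varepsilon/2)/\tau\big)^2\Big]^{1/2}.$$
With $\alpha=\alpha_0$, the iterates need not converge to $k^*$ (Appendix B.2). The value $\alpha=2\alpha_0$ always satisfies $\alpha\ge\Lambda$.

## 3. Proofs of the main results

By rescaling time, we assume from now on that $T=1$.

### 3.1. Convex analysis

We need one standard consequence of (5); compare [12, Theorem 2.1.5]. With $\Delta=\nabla J(w')-\nabla J(w)$,

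$$J(w')\ge J(w)+\langle\nabla J(w),w'-w\rangle+\frac1{2\alpha}\|\Delta\|^2.\tag{14}$$

Indeed, put $w''=w'-\Delta/\alpha$. Since $\alpha\ge\Lambda$, (5) gives

$$J(w)+\langle\nabla J(w),w''-w\rangle\le J(w'')\le J(w')-\frac1\alpha\langle\nabla J(w'),\Delta\rangle+\frac1{2\alpha}\|\Delta\|^2,$$

which rearranges to (14).

### 3.2. Proof of Proposition 2

Put $\beta=s+\lambda$, so that $s=r\beta$ and $q/\alpha=1/s\ge1/\beta$. Note that $\nabla J(k^*)=-\lambda k^*$. Define

$$e_n=a_n-k^*,\qquad \ell_n=\nabla J(c_n)-\nabla J(k^*),\qquad B_n=J(c_n)-J(k^*)-\langle\nabla J(k^*),c_n-k^*\rangle,$$

and, for $n\ge1$,

$$\Delta_n=\ell_n-\ell_{n-1},\qquad\omega_n=\beta e_n-\Delta_n,\qquad V_n=(1+q)B_n+\frac1{2\beta}\|\omega_n\|^2.$$

We show that $V_{n+1}\le rV_n$ for $n\ge1$.

Since $k^*\in S$, the projection in (6) satisfies $\langle\beta a_{n+1}-sa_n+(1+r)p_{n+1}-rp_n,\,e_{n+1}\rangle\le0$. Substituting $p_{n+1}=\ell_n-\lambda k^*$ and $p_n=\ell_{n-1}-\lambda k^*$, we get

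$$\langle\ell_{n+1}+\omega_{n+1},e_{n+1}\rangle\le r\langle\omega_n,e_{n+1}\rangle\le\frac{r^2}{2\beta}\|\omega_n\|^2+\frac\beta2\|e_{n+1}\|^2.\tag{15}$$

By (6), $e_{n+1}=(c_{n+1}-k^*)+q(c_{n+1}-c_n)$. We use convexity of $J$ for the first summand and (14) for the second:

$$\langle\ell_{n+1},e_{n+1}\rangle\ge B_{n+1}+q(B_{n+1}-B_n)+\frac1{2\beta}\|\Delta_{n+1}\|^2.\tag{16}$$

Expanding the square of $\Delta_{n+1}=\beta e_{n+1}-\omega_{n+1}$ gives

$$\frac1{2\beta}\|\Delta_{n+1}\|^2+\langle\omega_{n+1},e_{n+1}\rangle=\frac1{2\beta}\|\omega_{n+1}\|^2+\frac\beta2\|e_{n+1}\|^2.$$

Inserting this identity and (16) into (15), we obtain

$$V_{n+1}\le qB_n+\frac{r^2}{2\beta}\|\omega_n\|^2\le rV_n.$$

By (5), $\frac\lambda2\|c_n-k^*\|^2\le B_n\le V_n\lesssim r^n$. The formula for $e_{n+1}$ above finishes the proof. ∎

### 3.3. Proof of Proposition 4

Let $\varphi\in C_c^\infty(\mathbb R^d)$ and $x\in D$. Since $\partial_t\mathbb T_t(x)=\xi_t(\mathbb T_t(x))$, the Lipschitz function

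$$t\mapsto\varphi(\mathbb T_t(x))\,e^{\int_0^t\zeta_{t'}(\mathbb T_{t'}(x))dt'}$$

has derivative $(\xi_t\cdot\nabla\varphi+\zeta_t\varphi)(\mathbb T_t(x))$ times the same exponential, for almost every $t$. Integrating against $\bar f(x)\,dx$ gives the equation. By (9) and (7),

$$\int\varphi\,d\mu_1=\int\frac{\varphi(\nabla\phi)}{\rho_2(\nabla\phi)}\,\bar k_x\,dx=\int\varphi\,\bar g\,dy.$$

In case (b), $\bar f=f_\varepsilon$ and $\bar g=g_\varepsilon$ by definition. In case (a), (4) says that

$$\big(\rho_1(\bar f-f_\varepsilon),\ \rho_2(\bar g-g_\varepsilon)\big)=\nabla G(\tilde k)=\nabla G(\tilde k)-\nabla G(k^*).$$

The weights are uniformly bounded below, $\nabla G$ is Lipschitz, and $\|\tilde k-k^*\|\lesssim r^{L/2}+\mathrm{err}_0$ by Proposition 2. The estimate follows. ∎

### 3.4. Proof of Theorem 5

**Step 1: the network.** For $0<h<1$, put

$$\gamma_h(z)=\pi^{-d/2}h^{-d}e^{-|z|^2/h^2},\qquad\bar\xi^h_t=\frac1h\int_{(1-h)t}^{(1-h)t+h}\xi_{t'}\,dt'.$$

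Divide $\mathbb R^d$ into a grid of cubes of side $h^2$. Finitely many of them meet $\bigcup_tK_t$. Label these $Q_m$, $m\in M\subset\mathbb N^d$, with centers $z_m$, and define

$$\xi^h_t(z)=\sum_{m\in M}\gamma_h(z-z_m)\int_{Q_m}\bar\xi^h_t(y)\,dy.\tag{17}$$

This is a network of the required form, with

$$A_m=h^{-1}\mathrm{Id},\qquad b_m=-h^{-1}z_m,\qquad W_m(t)=\pi^{-d/2}h^{-d}\operatorname{diag}\Big(\int_{Q_m}\bar\xi_t^h\Big).$$

The weights $W_m$ are Lipschitz in $t$ because $\xi$ is bounded.

The function $\Psi(w)=\max_{|w'-w|\le\sqrt d}|\nabla\gamma_1(w')|$ is integrable. For $y\in Q_m$, the mean value theorem gives

$$|\gamma_h(z-z_m)-\gamma_h(z-y)|\le\sqrt d\,h\cdot h^{-d}\,\Psi\Big(\frac{z-y}h\Big).$$

By Young's inequality, $\xi^h_t-\gamma_h*\bar\xi^h_t$ is therefore $O(h)$ in both $L^2$ and $L^\infty$, uniformly in $t$. Three properties follow.

**(N1)** *The fields $\xi^h$ are bounded uniformly in $h$.* Indeed, $|\gamma_h*\bar\xi_t^h|\le\sup|\xi|$.

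**(N2)** *We have $\sup_t\|\xi^h_t-\xi_t\|_{L^2}\to0$ as $h\to0$.* Indeed,

$$\|\gamma_h*\bar\xi^h_t-\xi_t\|_{L^2}\le\|\bar\xi^h_t-\xi_t\|_{L^2}+\|\gamma_h*\xi_t-\xi_t\|_{L^2}.$$

By Lemma 3(iv), the curve $t\mapsto\xi_t$ is uniformly continuous and has compact image in $L^2$. So both terms tend to zero uniformly in $t$.

**(N3)** *If $\xi$ is continuous at $(t,z)$, then $\xi^h_{t'}(z')\to\xi_t(z)$ as $(h,t',z')\to(0,t,z)$.* Indeed, $(\gamma_h*\bar\xi^h_{t'})(z')$ is the average of the bounded function $\xi$ against a probability measure that concentrates at $(t,z)$.

**Step 2: the trajectories.** The field $\xi^h$ is continuous, bounded, and smooth in space with bounded derivatives. Its flow $\Phi^h_t$ thus consists of diffeomorphisms of $\mathbb R^d$. We claim that

$$\lim_{h\to0}\ \sup_{0\le t\le1}|\Phi^h_t(x)-\mathbb T_t(x)|=0\qquad\text{for every }x\in D.\tag{18}$$

Fix $x\in D$ and put $y=\nabla\phi(x)$. Let $z(\cdot)$ be a uniform limit of the curves $t\mapsto\Phi_t^h(x)$ along some sequence $h\to0$. By (N1) and the Arzelà–Ascoli theorem, it suffices to show that $e(t)=z(t)-\mathbb T_t(x)$ vanishes.

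If $\xi$ is continuous at $(t,z(t))$, then (N3) and the integral form of the flow equation give

$$z(t')-z(t)=(t'-t)\,\xi_t(z(t))+o(|t'-t|)\qquad\text{as }t'\to t.$$

By Lemma 3(i)–(iii), this applies at $t=0$, where $\xi_0(x)=y-x$. Hence $e(t)/t\to0$ as $t\to0$.

Let $t_1$ be the first time at which $(t,z(t))$ is not interior to $K$ in $[0,1]\times\mathbb R^d$, with $t_1=1$ if there is no such time. Then $t_1>0$. For $0<t<t_1$, the field $\xi$ is continuous at $(t,z(t))$. So there is $(x',y')\in\Gamma$, depending on $t$, with $z(t)=\pi_t(x',y')$ and $\dot z(t)=y'-x'$. Consequently

$$e=(1-t)(x'-x)+t(y'-y),\qquad e-t\dot e=x'-x.$$

Convexity of $\phi$ gives $(x'-x)\cdot(y'-y)\ge0$, and so

$$\frac{d}{dt}\,\frac{|e|^2}{2t^2}=-\frac{e\cdot(e-t\dot e)}{t^3}=-\frac{(1-t)|x'-x|^2+t\,(x'-x)\cdot(y'-y)}{t^3}\le0.$$

Thus $e=0$ on $[0,t_1]$. If $t_1<1$, Lemma 3(iii) shows that $(t_1,z(t_1))$ is interior to $K$, a contradiction. This proves (18).

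**Step 3: the measures.** Define $\mu^h_t$ by (11), with $\Phi^h$ in place of $\mathbb T$. The computation in Section 3.3 shows that $\mu^h$ solves the equation in (12), with $\mu^h_0=\bar f\mathcal L$. The functions $\bar f$ and $\zeta$ are bounded, and $\Phi_1^h$ is a diffeomorphism. So $\mu^h_1$ has a bounded, compactly supported density, which lies in $L^2$.

Comparing the two pushforwards on a test function gives

$$\sup_t\|\mu^h_t-\mu_t\|_{BL}\le e^{\sup|\zeta|}\int_D\bar f\,\Big(\sup_t|\Phi^h_t-\mathbb T_t|+\int_0^1\big|\zeta_t(\Phi^h_t)-\zeta_t(\mathbb T_t)\big|\,dt\Big)dx.$$

The integrand is bounded uniformly in $h$, by (N1). By (18), the continuity property of $\zeta$, and dominated convergence, the right side tends to zero.

Together with (N2), this gives (13) for $\tilde\mu=\mu^h$ and any sufficiently small $h$. Let $\tilde f=\bar f$, and let $\tilde g$ be the density of $\mu_1^h$. Then

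$$\|\tilde f\mathcal L-f_\varepsilon\mathcal L\|_{BL}+\|\tilde g\mathcal L-g_\varepsilon\mathcal L\|_{BL}\le\mathrm{err}_1+\|\bar f-f_\varepsilon\|_{L^1}+\|\bar g-g_\varepsilon\|_{L^1}.$$

By Proposition 4, the right side is $\lesssim\mathrm{err}_1+r^{L/2}+\mathrm{err}_0$ in case (a). In case (b) it equals $\mathrm{err}_1$, and only the continuity of $\tilde k$ has been used. ∎

**Remark 7.** The proof also yields two features of [15] that are not part of the statement of its Theorem 11.

First, one may take $A_m=\mathrm{Id}$. The Fourier transform of $e^{-|x|^2}$ has no zeros, so its translates span a dense subspace of the Sobolev space $H^d(\mathbb R^d)\subset L^2\cap L^\infty$. Replace each Gaussian in (17) by a combination of such translates, so that $\xi_t^h$ changes by at most $h$ in both norms. Properties (N1)–(N3) persist.

Second, the Monge–Ampère equation may be solved approximately, as in [15, Remark 13]. The proof of (13) uses only that $\phi$ is convex and Lipschitz. Apply it to such functions $\phi_n$ with $\nabla\phi_n\to\nabla\phi$ in $L^2(\Omega_f)$, defining $\zeta$ by (10). For bounded continuous $\varphi$, the corresponding terminal measures (11) satisfy

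$$\int\varphi\,d\mu_1=\int\frac{\varphi(\nabla\phi_n)}{\rho_2(\nabla\phi_n)}\,\bar k_x\,dx\longrightarrow\int\varphi\,\bar g\,dy.$$

## Appendix A. Proofs of the lemmas

### A.1. Proof of Lemma 1

The function $\Theta'$ is nondecreasing and $1/(2\eta)$-Lipschitz. The map $(u,v)\mapsto u(x)+v(y)$ from $H$ to $L^2(\Omega)$ has norm at most $(|\Omega_f|+|\Omega_g|)^{1/2}$, and its adjoint is $k\mapsto(k_x,k_y)$. This gives (4) and the Lipschitz continuity of $\nabla G$.

It also shows that the first-order Taylor remainder of the first term of $G$ lies between $0$ and $\frac{|\Omega_f|+|\Omega_g|}{4\eta}\|w'-w\|^2$. The remainder of the two quadratic terms lies between $\lambda\|w'-w\|^2$ and $\frac E{4\tau}\|w'-w\|^2$. This proves (5).

Being continuous and strongly convex on a Hilbert space, $G$ has a unique minimizer $k^*$, which is the unique zero of $\nabla G$. For $k=k[k^*]\ge\delta$, (4) gives

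$$\Big(1-\frac{k_1^*}{2\tau}\Big)f_\varepsilon=k_x\ge\delta|\Omega_g|,\qquad\Big(1-\frac{k_2^*}{2\tau}\Big)g_\varepsilon=k_y\ge\delta|\Omega_f|.$$

Hence $k^*\in S$. The same identities give $\nabla P(k)=C+2\eta k-k_1^*-k_2^*$. This function is nonnegative and vanishes where $k>\delta$, so $k$ minimizes the convex functional $P$ under the constraint. ∎

### A.2. Proof of Lemma 3

By continuity, every $(x,y)\in\Gamma$ satisfies $\phi(x')\ge\phi(x)+y\cdot(x'-x)$ for all $x'\in\Omega_f$. For two points of $\Gamma$, all three terms on the right of

$$|\pi_t(x,y)-\pi_t(x',y')|^2=(1-t)^2|x-x'|^2+2t(1-t)(x-x')\cdot(y-y')+t^2|y-y'|^2\tag{19}$$

are therefore nonnegative.

(i) By (19), $\pi_t$ is injective on $\Gamma$ for $0<t<1$. If $(x,y)\in\Gamma$ and $x\in D$, then $y=\nabla\phi(x)$. If $(x,z)\in\Gamma$, then $x$ is a subgradient at $z$ of the finite convex function $z\mapsto\max_{x'\in\Omega_f}(x'\cdot z-\phi(x'))$. This function is differentiable almost everywhere, so $x$ is unique for almost every $z$.

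(ii) Suppose $(t_j,z_j)\to(t,z)$ in $K$. Every accumulation point of the chosen preimages of $z_j$ is a preimage of $z$. If $(t,z)$ is simple, compactness of $\Gamma$ forces these preimages to converge to the preimage of $z$.

(iii) For $t'\in[0,1)$ and $z'\in\mathbb R^d$, let $x'$ minimize the strictly convex function

$$w\mapsto\tfrac12(1-t')|w|^2+t'\phi(w)-z'\cdot w$$

over $\Omega_f$. When $(t',z')=(t,\mathbb T_t(x))$, the minimizer is $x$, since the gradient vanishes there. By uniqueness and compactness, $x'$ depends continuously on $(t',z')$. So $x'$ is interior to $\Omega_f$ for $(t',z')$ near $(t,\mathbb T_t(x))$. Its optimality condition is then $z'\in(1-t')x'+t'\partial\phi(x')$, which gives $z'\in K_{t'}$.

(iv) Fix $t\in[0,1]$ and let $t'\to t$. Since $K$ is compact, the indicator of $K_{t'}\setminus K_t$ tends to zero pointwise, and $|K_{t'}\setminus K_t|\to0$.

Let $0<c<1$. For $t'$ near $t$, we have $t'\ge ct$ and $1-t'\ge c(1-t)$. By (19), the rule $\pi_{t'}(x,y)\mapsto\pi_t(x,y)$ then defines a $c^{-1}$-Lipschitz map from $K_{t'}$ onto $K_t$. Hence $|K_{t'}|\ge c^d|K_t|$. Since $c$ is arbitrary,

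$$|K_t\setminus K_{t'}|=|K_t|-|K_{t'}|+|K_{t'}\setminus K_t|\to0.$$

Finally, $\mathbf 1_{K_t\cap K_{t'}}(\xi_{t'}-\xi_t)\to0$ almost everywhere, by (i) and (ii). As $\xi$ is bounded with bounded support, $\xi_{t'}\to\xi_t$ in $L^2$. ∎

## Appendix B. Two counterexamples

These examples justify the corrections in Remark 6. They are not used in the proofs.

### B.1. The printed reaction term

Take $f(x)=\varepsilon\max\{1-|x|,0\}$, $g=2f$ and $C\equiv5\tau$, with $\delta$ small. Both supports are the closed unit ball, the hypotheses of [15] hold, and $\int f_\varepsilon<\int g_\varepsilon$.

The output of the algorithm, whether in its printed form or in the form (6), is less than $2\tau$. For $\mathrm{err}_0\le\tau/2$, it follows that $\bar k\equiv\delta$. Thus $\phi(x)=|x|^2/2$ solves (7), and $\xi=0$.

Formula [15, (24)] defines $\zeta_t$ as a scalar product with $\xi_t$, so it gives $\zeta=0$. Equation (12) then conserves mass for every network, that is, $\int\tilde f=\int\tilde g$. These densities cannot converge weakly to $f_\varepsilon$ and $g_\varepsilon$.

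### B.2. The printed constant

Take $d=1$, $f=g=\max\{x(1-x),0\}$, $C=0$, $\tau=\delta=1$, $\varepsilon=4$, and $\eta=1/R$ with $R$ large. Run (6) with $\alpha=\alpha_0$. Then $\lambda=1$, $s=q$ and $2q^4=R^2+4$. Each iterate is a pair of equal constants, which we identify with a number. In this notation,

$$\nabla J(c)=\max\{1,Rc\}+c-4,\qquad\Pi(a)=\min\{a,3/2\},\qquad k^*=\frac4{R+2}.$$

Suppose that $a_n\to k^*$. Then $\theta_n=c_n-k^*$ tends to zero. For large $n$ it satisfies the linear recurrence with characteristic polynomial

$$\chi(z)=(z-r)^2+\kappa\big((1+r)z-r\big),\qquad\kappa=\frac{R+1}{(1+q)^2}.$$

As $q\to\infty$, $\chi(-1)\to4-3\sqrt2<0$. Choose $R$ so that $q$ is large and transcendental. Then $\chi$ has real roots $z_1<-1<z_2$. The quantity $\theta_{n+1}-z_2\theta_n$ is eventually multiplied by $z_1$ at each step, so it must vanish for large $n$.

The numbers $\theta_n$ lie in the field $\mathbb Q(q,R)$, but $z_2$ does not. To see this, embed the field in $\mathbb R$ by sending $q$ to a transcendental number just above $2^{1/4}$, so that the image of $R$ is near zero. The discriminant $\kappa(\kappa(1+r)^2-4r^2)$ of $\chi$ then becomes negative, so it is not a square in the field.

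Hence $\theta_n=0$, that is, $(R+2)c_n=4$, for large $n$. But $c_n$ lies in the ring $\mathbb Q[q,R,(1+q)^{-1}]$. This ring has a homomorphism to $\mathbb R$ with $q\mapsto\sqrt2$ and $R\mapsto-2$, which turns the last equality into $0=4$. So $a_n$ does not converge to $k^*$.
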